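\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\boldsymbol{\delta}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{RS-Arc: Sharp Arcsine Certificates for Randomized Smoothing of Unbounded Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest smoothed regressor averages $n$ evaluations of a base model under Gaussian noise of level $\sigma$. Its known certificates either bound every evaluation or deteriorate polynomially with the variance or with $n$. We ask what can be certified when only the average, which is what the user sees, is known to stay in the range $[-1,1]$. The answer is governed by the arcsine of the prediction. Suppose that at every input the average is in range with a fixed probability above $1/2$, and that the user widens the accepted interval by $D$ on the arcsine scale. With no moment assumption, the optimal certified radius is $(1+o(1))\sigma D/\sqrt{\log n}$. It drops to order $\sigma/\sqrt n$ if either the range or the widening is removed. If the range is known only within distance $R$, the optimal radius is $(1+o(1))RD\log\log n/\log n$. For the exact mean, with variance $V$ at the test point, we give an explicit certificate of radius $(1+o(1))\frac{\sqrt\pi}{2}\sigma D/\sqrt{\log V}$ and show that the constant is optimal. Finally, with no assumption at all, averaging need not smooth: its limits are exactly the pointwise limits of continuous functions.
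\end{abstract}

\section{Introduction}

Empirical defenses against adversarial examples are often broken by the next attack, which has led to interest in defenses that come with proofs. Randomized smoothing (RS) provides such proofs for classifiers using only black-box access \cite{cohen}. Rekavandi, Ohrimenko and Rubinstein \cite{rsreg} developed a probabilistic version for regression. Their predictor $g_n$ is the average of $n$ noisy evaluations of a base model $f$. They certify that it falls in an accepted region with a prescribed probability. For finite $n$ they need two ingredients: a bounded range for $f$, and a \emph{discount}, meaning a widening of the accepted region. They leave unbounded outputs as an open direction.

The range is justified by the fact that positions, angles and similar quantities are bounded. This is a statement about the prediction, however, and not about the terms that are averaged to form it. The terms can be large and cancel, as they do when $f$ is chosen to undo the blur caused by the noise \cite{stefanski}. Clipping them can then erase the prediction. We therefore ask: \emph{how robust is an average that stays in range, if nothing is known about its terms?} Our contributions are as follows.
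\begin{itemize}
\item We characterize the functions to which $g_n$ can converge. They include step functions, even for infinitely differentiable $f$.
\item For a bounded smoothed mean, we give an explicit radius of order $1/\sqrt{\log V}$ in the variance $V$, with the optimal leading constant. The variance-based certificates of Zhang and Frank \cite{zf}, which do not use a range for the mean, have order $V^{-1/2}$, or at most $V^{-1/4}$ when the gradient is also known.
\item For finite $n$ and arbitrary $f$, we show that a small perturbation essentially translates the law of an in-range average, and we bound the speed of the translation.
\item We determine the optimal discounted radius, including its leading constant, for both global and local knowledge of the range.
\end{itemize}
We proceed in three steps. (\textbf{i}) We define the range condition and record what is already known for $g_n$. (\textbf{ii}) We treat $n=\infty$, first without and then with a range. (\textbf{iii}) We treat finite $n$ and prove optimality. All proofs are in the appendices.

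\section{Preliminaries}

\textbf{Notation.} A base regressor is a Borel map $f:\RR^d\to\RR^t$, possibly with internal randomness that is drawn afresh at each call. As in \cite{rsreg}, outputs are certified one at a time, so $t=1$ except in Proposition 1. We write $\Phi$ for the standard Gaussian CDF and $\varphi$ for the standard Gaussian density. Logarithms are natural, and $a_n\sim b_n$ means $a_n/b_n\to1$. No constant in our certificates depends on $d$.

\textbf{Randomized Smoothing.} For independent $\be,\be_1,\be_2,\ldots$ with law $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, let
\[
g_n(\bx)=\frac1n\sum_{i=1}^n f(\bx+\be_i),\qquad g(\bx)=\EE f(\bx+\be),
\]
the latter when the expectation exists. By Theorem 1 of \cite{rsreg}, which rests on the Neyman--Pearson argument of \cite{cohen}, if $f(\bx+\be)$ is accepted with probability at least $p_A$, then $f(\bx+\bd+\be)$ is accepted with probability at least $P$ whenever $\|\bd\|_2\le\sigma(\Phi^{-1}(p_A)-\Phi^{-1}(P))$.

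\textbf{Threat Model.} The attacker knows $f$, $n$ and $\sigma$, and chooses a perturbation $\bd$ of bounded $\ell_2$ norm. The noise is drawn after this choice.

\section{A Probabilistic Range for Regression}

Averaging commutes with affine changes of the output, so we normalize the range to $[-1,1]$.

\medskip\noindent\textbf{Definition 1:} (In-Range Average). \textit{Let $0<R\le\infty$ and $0\le\alpha<1/2$. We say that $g_n$ is $(R,\alpha)$-in range at $\bx$ if}
\[
\PP\{|g_n(\bx')|\le1\}\ge1-\alpha\qquad\text{whenever }\|\bx'-\bx\|_2\le R.
\]

\noindent\textbf{Remark 1:} This is the probabilistic robustness of \cite[Definition 1]{rsreg} with the whole range as the accepted region. It holds if $|f|\le1$, but it does not even require $f(\bx+\be)$ to have a mean. Like a bound on $f$, it is prior knowledge and is not established by sampling at $\bx$ alone.

\medskip
One certificate for $g_n$ is available with no assumption. The $n$ noise vectors form one Gaussian vector in $\RR^{nd}$, which the attacker shifts by $\sqrt n\|\bd\|_2$. Hence, if $g_n(\bx)$ is accepted with probability $p_A$, the result quoted above certifies probability $P$ up to the radius
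\begin{equation}\label{eq:generic}
\frac{\sigma}{\sqrt n}\big(\Phi^{-1}(p_A)-\Phi^{-1}(P)\big).
\end{equation}
From now on $p_A$ refers to $g_n(\bx)$. It can be estimated from repeated runs.

\section{Randomized Smoothing for Unbounded Regressors}

\subsection{Certifying the Average: Asymptotic Case}

A Gaussian convolution is smooth, so one may expect $g_n$ to have a smooth limit whenever it has a limit. This is false. The proof is in Appendix~\ref{app:baire}.

\medskip\noindent\textbf{Theorem 1:} (Limits of Averaging). \textit{For $h:\RR^d\to\RR$, the following are equivalent.}
\begin{enumerate}
\item[(i)] \textit{For some base regressor, $g_n(\bx)\to h(\bx)$ in probability at every $\bx$.}
\item[(ii)] \textit{The same holds for some deterministic $C^\infty$ base regressor.}
\item[(iii)] \textit{The function $h$ is a pointwise limit of continuous functions.}
\end{enumerate}

\noindent\textbf{Remark 2:} Take $h(\bx)=\operatorname{sign}(x_1)$. The prediction settles at every input to a value in $[-1,1]$, yet an arbitrarily small perturbation moves the limit by $2$. Thus an asymptotic certificate needs more than a bounded limit.

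\subsection{Certifying the Average: Asymptotic, Bounded Mean Case}

We now add a variance bound at the test point only. By the Cauchy--Schwarz inequality, $g$ is then defined everywhere. The following result is proved in Appendix~\ref{app:mean}.

\medskip\noindent\textbf{Theorem 2:} (Certification of a Bounded Mean Against $\ell_2$ Attack). \textit{Suppose that $\operatorname{Var}f(\bx+\be)\le V$, where $V\ge3$, and that $|g|\le1$ on $\RR^d$. Put $c=\sqrt{(4/\pi)\log(1+V)}$. Then, for every $\bd$,}
\begin{equation}\label{eq:mean}
\big|\arcsin g(\bx+\bd)-\arcsin g(\bx)\big|\le\Big(1+\frac5{c^2}\Big)\int_0^{\|\bd\|_2/\sigma}\sqrt{c^2+s^2}\,ds .
\end{equation}
\textit{Conversely, fix $|\psi|\le\pi/2$ and a unit vector $\bv$. For large $V$ there are base regressors satisfying these hypotheses with $g(\bx)=\sin\psi$ and $g(\bx+\sigma u\bv/c)\to\sin(\psi+u)$ as $V\to\infty$, for every $u\in\RR$.}

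\medskip\noindent\textbf{Remark 3:} Let the accepted interval lie inside $(-1,1)$ and contain $g(\bx)$ in its interior. Let $D$ be the distance from $g(\bx)$ to the nearer endpoint on the arcsine scale. The two parts of Theorem 2 show that the optimal radius is
\[
(1+o(1))\,\frac{\sqrt\pi}{2}\,\frac{\sigma D}{\sqrt{\log V}}\qquad(V\to\infty).
\]
Without the range, the optimal radius for a tolerance $\epsilon_y$ is $\sigma\sqrt{\log(1+\epsilon_y^2/V)}\le\sigma\epsilon_y/\sqrt V$ \cite{zf}.

\subsection{Certifying the Average: Non-Asymptotic Case}

For finite $n$, Definition 1 suffices and no moments are needed. For $n\ge2$ define
\begin{equation}\label{eq:omega}
\omega_n=\min_{y>0}\frac{\log n+\sigma^{-2}R^2\sinh^2(y/R)}{2y},\qquad \kappa_n=\omega_n\min(R,\sigma),
\end{equation}
where $R\sinh(y/R)$ means $y$ if $R=\infty$. For fixed $\sigma$ and $R$ (see Appendix~\ref{app:opt}),
\begin{equation}\label{eq:asymp}
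\omega_n=\frac{\sqrt{\log n}}{\sigma}\quad(R=\infty),\qquad\qquad \omega_n\sim\frac{\log n}{R\log\log n}\quad(R<\infty).
\end{equation}
For $[a,b]\subseteq[-1,1]$ and $\theta\ge0$, the interval widened by $\theta$ on the arcsine scale has endpoints
\[
a_\theta=\sin\max\{\arcsin a-\theta,-\tfrac\pi2\},\qquad b_\theta=\sin\min\{\arcsin b+\theta,\tfrac\pi2\}.
\]
The next two results are proved in Appendix~\ref{app:finite}.

\medskip\noindent\textbf{Theorem 3:} (Certification of an In-Range Average Against $\ell_2$ Attack). \textit{For each $\alpha\in[0,1/2)$ there is a constant $C_\alpha$ with the following property. Let $f$ be any base regressor, let $n\ge2$, and let $g_n$ be $(R,\alpha)$-in range at $\bx$. Put $\xi=C_\alpha\kappa_n^{-1/6}$, and let $\bd$ satisfy $\theta:=\omega_n\|\bd\|_2\le\pi$.}
\begin{enumerate}
\item[(a)] \textit{There are a deterministic $\Delta$ with $|\Delta|\le\theta+\xi$ and a coupling of the two predictions such that}
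\[
\PP\{|g_n(\bx+\bd)-g_n(\bx)-\Delta|>\xi\}\le\xi.
\]
\item[(b)] \textit{For every $[a,b]\subseteq[-1,1]$,}
\[
\PP\{g_n(\bx+\bd)\in[a_\theta-\xi,\,b_\theta+\xi]\}\ge\PP\{g_n(\bx)\in[a,b]\}-\alpha-\xi.
\]
\end{enumerate}

\noindent\textbf{Proposition 1:} (Grouped Outputs). \textit{Part (a) also holds for $f:\RR^d\to\RR^t$, with $|\cdot|$ replaced by any norm on $\RR^t$ there and in Definition 1, and with a constant depending only on $\alpha$ and $t$.}

\medskip\noindent\textbf{Remark 4:} Remark 1 of \cite{rsreg} distinguishes probabilistic robustness from a local Lipschitz condition. For averages, part (a) shows that the former implies the latter in law, with constant $\omega_n$ and up to the error $\xi$.

\subsection{The Optimal Discounted Radius}

Fix $d$, $\sigma$, $R\in(0,\infty]$ and $\alpha\in(0,1/2)$. Fix an accepted interval $[a,b]$ and a discounted interval $[a',b']$ with $-1<a'<a<b<b'<1$. Fix probabilities $p_A<1$ and $0<P<p_A-\alpha$. Let $r_n$ be the supremum of the radii $r$ such that, for every base regressor,
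\[
\left.\begin{array}{l}g_n\text{ is }(R,\alpha)\text{-in range at }\bx\\ \PP\{g_n(\bx)\in[a,b]\}\ge p_A\end{array}\right\}
\ \Longrightarrow\ \PP\{g_n(\bx+\bd)\in[a',b']\}\ge P\ \text{ for all }\|\bd\|_2\le r.
\]
The next two results are proved in Appendix~\ref{app:opt}.

\medskip\noindent\textbf{Theorem 4:} (Optimal Discounted Certificate). \textit{Let $D=\min\{\arcsin b'-\arcsin b,\ \arcsin a-\arcsin a'\}$. As $n\to\infty$,}
\[
r_n\sim\frac{\sigma D}{\sqrt{\log n}}\quad(R=\infty),\qquad\qquad r_n\sim\frac{RD\log\log n}{\log n}\quad(R<\infty).
\]

\noindent\textbf{Proposition 2:} (Both Ingredients Are Needed). \textit{If the in-range hypothesis is removed, or if $[a',b']$ is replaced by $[a,b]$, then $r_n=\Theta(\sigma/\sqrt n)$.}

\medskip
We note three features of Theorem 4.

\textbf{Role of the noise level.} When the range is known only locally, the leading term does not depend on $\sigma$. The radius is then set by the size of the region on which the range is known.

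\textbf{Role of the probabilities.} Unlike (\ref{eq:generic}), the leading term does not depend on $p_A$ or $P$. If $p_A-\alpha\le P<p_A$, then Theorem 3(a) and the same examples still give $r_n=\Theta(1/\omega_n)$, but we do not determine the constant.

\textbf{Speed of convergence.} The error $\xi$ decays only like a power of $\log n$. Theorems 3 and 4 therefore describe the scaling and are not numerically useful at small $n$. Theorem 2 has no such error term.

\section{Worked Example}

Consider the base regressor $f(\bz)=A\sin(\nu z_1/\sigma)$ with $\nu=\sqrt{2\log A}$. Its amplitude exactly offsets the smoothing, so that $g(\bx)=\sin(\nu x_1/\sigma)$. As $A\to\infty$, the phase of a noisy evaluation becomes uniform modulo $2\pi$. A single evaluation then lies in $[-1,1]$ with probability tending to zero, and the mean of the clipped evaluations tends to zero at every input. Thus counting accepted evaluations certifies nothing, and clipping destroys the prediction.

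At $\bx=\mathbf 0$ the variance is just below $V=A^2/2$. The table gives the radii for the tolerance $|g(\bd)-g(\mathbf 0)|\le0.1$, in units of $\sigma$. The entries are rounded values of the formulas; no simulation is involved.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$A$ & True radius & Theorem 2 & Variance \cite{zf} & Variance and gradient \cite{zf}\\
\midrule
$10^2$ & $0.033$ & $0.021$ & $1.4\cdot10^{-3}$ & $2.4\cdot10^{-2}$\\
$10^4$ & $0.023$ & $0.017$ & $1.4\cdot10^{-5}$ & $4.1\cdot10^{-3}$\\
$10^6$ & $0.019$ & $0.015$ & $1.4\cdot10^{-7}$ & $4.4\cdot10^{-4}$\\
\bottomrule
\end{tabular}
\end{center}

At moderate variance, knowing the gradient is worth slightly more than knowing the range. At large variance, only the range keeps the certificate close to the true radius.

\section{Related Works}

The finite average, the probabilistic certificate and the discount come from \cite{rsreg}. For $f$ with values in $[0,1]$, \cite{salman} showed that $\Phi^{-1}\circ g$ is $1/\sigma$-Lipschitz. That gives a larger radius than ours under a stronger assumption, and the arcsine takes the place of $\Phi^{-1}$ when only the average is bounded. Median smoothing \cite{chiang}, center smoothing \cite{center} and trimmed means \cite{alpha,cluster} accommodate unbounded outputs by changing the predictor, whereas we keep the average. The closest work is \cite{zf}, which finds the worst shift of $g$ given its variance and gradient at the test point, with or without a pointwise bound on $f$. Those bounds are tight for the information they use. They do not use a range for $g$, and they do not cover finite averages without moments.

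Our tools have classical sources. Lemma 1 is a local version of the Bernstein--Szeg\H{o} inequality for functions of exponential type, and its proof follows the usual interpolation argument \cite{ds,boas}. The passage from $f$ to an entire function is the Bargmann transform \cite{bargmann}. Lemma 2 and the last step of Theorem 1 use standard truncation arguments for the weak law of large numbers \cite{feller}. The frequency $\sqrt{\log n}$ and the degree $\log n/\log\log n$ are familiar from Gaussian deconvolution and functional estimation \cite{ch,lns,cl}, where complex-analytic bounds also appear \cite{pw}. The trigonometric and polynomial examples in Theorem 4 are of the kind used there. To our knowledge, the matching bounds for arbitrary $f$, the constant $4/\pi$ in Theorem 2 and the characterization in Theorem 1 are new.

\section{Conclusion}

We studied smoothing by averaging when the range constrains the prediction and not the base model. Together with a discount, this raises the optimal radius from order $1/\sqrt n$ to order $1/\sqrt{\log n}$, and the leading constant is an arcsine distance. For the exact mean, it turns a polynomial dependence on the variance into a logarithmic one. It remains open to find the best error term in Theorem 3, to treat $\alpha\ge1/2$, and to find the optimal radius for general accepted regions of grouped outputs.

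\appendix

\section{Proof of the Characterization of Limits}\label{app:baire}

In all appendices we rescale the input so that $\sigma=1$.

\begin{proof}[Proof of Theorem 1]
Clearly (ii) implies (i). Assume (i). The law of $g_n(\bx)$ is continuous in $\bx$ in total variation. Hence the functions $\tan(\EE\arctan g_n(\bx))$ are continuous, and they converge to $h(\bx)$. This gives (iii).

Now let $h_k\to h$ pointwise, with each $h_k$ continuous. Fix a nonzero smooth function $0\le\beta\le1$ supported in the unit ball. A \emph{spike} is a function $q(\bz)=\pm M\beta((\bz-\bz_0)/r)$. We call $M$ its height and $\|q\|_1$ its mass. If $\int q$ and $\bz_0$ are held fixed and $M\to\infty$, then the support shrinks to $\bz_0$ and $q*\varphi\to(\int q)\varphi(\cdot-\bz_0)$ uniformly.

\emph{Construction.} We build spikes $q_1,q_2,\ldots$ with disjoint supports, heights $M_{j+1}\ge2M_j$ and masses $m_j\to0$, such that $H_j=\sum_{i\le j}q_i*\varphi$ converges to $h$ pointwise.

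Let $B_k$ be the closed ball of radius $k$ about the origin, and let $U_k$ be the open unit ball about $(3k,0,\ldots,0)$. The functions $\varphi(\cdot-\bz)$, $\bz\in U_k$, span a dense subspace of $C(B_k)$. Indeed, if a signed measure $\mu$ on $B_k$ annihilates them, then the real-analytic function $\mu*\varphi$ vanishes on $U_k$ and hence everywhere. Taking Fourier transforms gives $\mu=0$.

Let $H^{(k-1)}$ be the last partial sum before stage $k$, with $H^{(0)}=0$. At stage $k$, choose
\[
S=\sum_{l=1}^N a_l\,\varphi(\cdot-\bz_l),\qquad N\ge1,\quad a_l\ne0,\quad \bz_l\in U_k,
\]
within $1/k$ of $h_k-H^{(k-1)}$ on $B_k$. Choose an integer $J\ge k\sum_l|a_l|$ and perform $J$ rounds. Each round adds, for $l=1,\ldots,N$, a spike $q$ with $\int q=a_l/J$. Give the spikes distinct centers close enough to the corresponding $\bz_l$, and large enough heights. Then the heights at least double, the supports are disjoint and lie in $U_k$, and
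\[
\|q*\varphi-(a_l/J)\varphi(\cdot-\bz_l)\|_\infty\le1/(kNJ).
\]
The total mass of one round is at most $1/k$, and $\varphi\le1$. Therefore, on $B_k$, we have $|H^{(k)}-h_k|\le2/k$, and each $H_j$ of stage $k$ is within $3/k$ of a convex combination of $H^{(k-1)}$ and $h_k$. Thus $H_j\to h$ pointwise.

\emph{Convergence.} The sum $f=\sum_jq_j$ is locally finite, so $f$ is smooth. For large $n$, choose $j$ with $M_j\le n<M_{j+1}$. The support of $q_i$ has volume at most $Cm_i/M_i$, where $C$ depends only on $\beta$. So the probability that one of the $n$ evaluations meets a spike of index above $j$ is at most
\[
Cn\sum_{i>j}m_i/M_i\le2C\sup_{i>j}m_i\to0.
\]
Outside this event, $g_n(\bx)$ equals the average formed from $\sum_{i\le j}q_i$. That average has mean $H_j(\bx)\to h(\bx)$ and variance at most $n^{-1}\sum_{i\le j}M_im_i\le\sum_{i\le j}2^{i-j}m_i\to0$. This proves (ii).
\end{proof}

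\section{Proof of Certification for a Bounded Mean}\label{app:mean}

\textbf{Reduction to a line.} Fix a unit vector $\bv$ with $\bd=\|\bd\|_2\bv$. Write
\[
Y_s=f(\bx+s\bv+\be)=F(s+Z,U),
\]
where $Z=\bv^\top\be$ is standard Gaussian. The independent variable $U$ collects the rest of the noise and the internal randomness of $f$. If $q$ is Borel and $\EE q(Y_s)^2<\infty$ for some $s$, then $h(u)=\EE q(Y_u)$ extends to an entire function through the change of measure $h(s+z)=\EE[q(Y_s)e^{zZ-z^2/2}]$. Since $\EE|e^{zZ-z^2/2}|^2=e^{|z|^2}$, we get
\begin{equation}\label{eq:growth}
|h(s+z)|\le\big(\EE q(Y_s)^2\big)^{1/2}e^{|z|^2/2},\qquad z\in\mathbb C.
\end{equation}

The following lemma is used for both Theorem 2 and Theorem 3.

\medskip\noindent\textbf{Lemma 1:} (Local Arcsine Inequality). \textit{Let $G$ be holomorphic near the strip $|\Im z|\le y$ and real on $\RR$, with $|G|\le M$ on the strip and $|G|\le B$ on $\RR$. Let $\omega>0$ and $T\in[\pi,\infty]$. If $|G(s)|\le1$ for all real $|s|\le T/\omega$, then}
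\[
|G'(0)|\le\omega\Big(1+\frac{M}{\omega y\sinh\omega y}+\frac{2B}{T}\Big)\sqrt{1-G(0)^2}.
\]

\begin{proof}
If $|G(0)|=1$, then $0$ is a local extremum and $G'(0)=0$. Otherwise write $G(0)=\sin\psi$ with $|\psi|<\pi/2$, and consider
\[
\frac{G(z)}{z^2\cos(\omega z+\psi)}.
\]
Its residue at $0$ is $G'(0)/\cos\psi+\omega\tan^2\psi$. Its other possible poles are $u_k/\omega$, where $u_k=(k+\frac12)\pi-\psi$ and $k\in\mathbb Z$. The residues there have modulus $\omega|G(u_k/\omega)|/u_k^2$. We have
\[
\sum_ku_k^{-2}=\frac1{\cos^2\psi},\qquad \sum_{|u_k|>T}u_k^{-2}\le\frac2{T^2}+\frac2{\pi T}\le\frac2T.
\]
Integrate around rectangles with horizontal sides $\Im z=\pm y$ and vertical sides $\omega\Re z+\psi=\pm N\pi$. On the vertical sides the cosine has modulus at least $1$, so their contribution vanishes as $N\to\infty$. On the horizontal sides it has modulus at least $\sinh\omega y$, and $\int_\RR(s^2+y^2)^{-1}ds=\pi/y$. Hence the sum of all residues has modulus at most $M/(y\sinh\omega y)$. It follows that
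\[
\frac{G'(0)}{\cos\psi}+\omega\tan^2\psi\le\frac{\omega}{\cos^2\psi}+\frac{2B\omega}{T}+\frac{M}{y\sinh\omega y}.
\]
This is the required upper bound on $G'(0)$. For the lower bound, apply it to $G(-z)$.
\end{proof}

If $|G'|\le\Lambda\sqrt{1-G^2}$ on an interval, then $\arcsin G$ is $\Lambda$-Lipschitz there. To see this, differentiate $\arcsin(\lambda G)$ for $0<\lambda<1$ and let $\lambda\uparrow1$.

\begin{proof}[Proof of Theorem 2]
\emph{The certificate.} Let $h(s)=g(\bx+s\bv)$. Then $|h|\le1$ on $\RR$. Since $\EE Y_0^2\le1+V=e^{\pi c^2/4}$, (\ref{eq:growth}) gives $|h(z)|\le e^{\pi c^2/8+|z|^2/2}$. On the strip $|\Im w|\le\pi/4$ define
\[
H(w)=h(c\sinh w),\qquad \Psi(w)=\frac{c^2}{4}(2w+\sinh2w).
\]
For $w=p+iq$,
\[
\frac{|c\sinh w|^2}{2}=\frac{c^2}{4}(\cosh2p-\cos2q),\qquad \Im\Psi(w)=\frac{c^2}{4}(2q+\cosh2p\,\sin2q).
\]
Therefore $|He^{i\Psi}|\le1$ on the lines $q=0$ and $q=\pi/4$. Between these lines it is at most $\exp(Ce^{2|p|})$ for some $C=C(c)$. The Phragm\'en--Lindel\"of principle for a strip of width $\pi/4$ allows growth $\exp(Ce^{a|p|})$ for any $a<4$. So the bound $1$ holds between the lines as well. By conjugation, $|H|\le e^{|\Im\Psi|}$ on the whole strip.

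On this strip, $\Re\Psi'=\frac{c^2}{2}(1+\cosh2p\cos2q)\ge c^2/2$. Integrating along segments gives $|\Psi(w)-\Psi(w')|\ge\frac{c^2}{2}|w-w'|$. Hence $\Psi$ is injective and has closed image, and it maps the interior to an open set. The edges are mapped outside the strip
\[
\Sigma=\{\zeta:|\Im\zeta|<c^2(\pi/8+1/4)\}.
\]
The image therefore meets $\Sigma$ in a nonempty, relatively open and closed set, so it contains $\Sigma$. Also $\Psi(\RR)=\RR$. Thus $G=H\circ\Psi^{-1}$ is holomorphic on $\Sigma$, real on $\RR$, and satisfies $|G(\zeta)|\le e^{|\Im\zeta|}$.

Apply Lemma 1 to all real translates of $G$, with $\omega=1$, $y=c^2/2$, $M=e^y$ and $T=\infty$. It shows that $\arcsin G$ is Lipschitz on $\RR$ with constant
\[
1+\frac{4}{c^2(1-e^{-c^2})}\le1+\frac5{c^2},
\]
because $V\ge3$ gives $e^{-c^2}<1/5$. For real $s=c\sinh w$ we have $\Psi(w)=\int_0^s\sqrt{c^2+u^2}\,du$ and $h(s)=G(\Psi(w))$. This proves (\ref{eq:mean}).

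\emph{Optimality.} Take $\bx=\mathbf 0$ and let $\bv$ be the first coordinate vector. For a large parameter $\gamma$, let $h$ be the entire solution of
\begin{equation}\label{eq:ode}
h''+(\gamma^2+z^2)h=0,\qquad h(0)=\sin\psi,\qquad h'(0)=\gamma\cos\psi.
\end{equation}
On $\RR$, the function $h^2+h'^2/(\gamma^2+s^2)$ equals $1$ at $0$ and has derivative $-2sh'^2/(\gamma^2+s^2)^2$. Hence $|h|\le1$ on $\RR$. Rescaling (\ref{eq:ode}) shows that $h(u/\gamma)\to\sin(\psi+u)$ locally uniformly as $\gamma\to\infty$.

To bound $h$ in the complex plane, put $\beta=(1+i\gamma^2)/2$ and use the parabolic cylinder integral
\[
K(\zeta)=\int_0^\infty r^{\beta-1}e^{-r^2/4+\zeta r-\zeta^2/2}\,dr .
\]
The identity $\int_0^\infty\frac{d}{dr}(r^\beta e^{-r^2/4+\zeta r})\,dr=0$ gives $K''=(\zeta^2+2\beta-1)K$. So both functions $K(\pm e^{i\pi/4}z)$ solve the differential equation in (\ref{eq:ode}). The exponential in the integrand has modulus $e^{|\zeta|^2/2-(r-2\Re\zeta)^2/4}$, whence $|K(\zeta)|\le(2+2\sqrt\pi)e^{|\zeta|^2/2}$. By Stirling's formula,
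\[
|K(0)|=|2^{\beta-1}\Gamma(\tfrac\beta2)|\asymp\gamma^{-1/2}e^{-\pi\gamma^2/8},\qquad
|K'(0)|=|2^{\beta}\Gamma(\tfrac{\beta+1}2)|\asymp\gamma^{1/2}e^{-\pi\gamma^2/8}.
\]
With $\zeta=e^{i\pi/4}z$, matching the initial values gives
\[
h(z)=\sin\psi\,\frac{K(\zeta)+K(-\zeta)}{2K(0)}+\gamma\cos\psi\,\frac{K(\zeta)-K(-\zeta)}{2e^{i\pi/4}K'(0)}.
\]
Thus $|h(z)|^2\le C\gamma e^{\pi\gamma^2/4+|z|^2}$ for an absolute constant $C$.

Let $m(z)=h(z\sqrt{1-1/\gamma})=\sum_jm_jz^j$. The coefficients are real, and integration in polar coordinates gives
\[
\sum_jj!\,m_j^2=\frac1\pi\int_{\mathbb C}|m(z)|^2e^{-|z|^2}\,dA(z)\le C\gamma^2e^{\pi\gamma^2/4}.
\]
The Hermite polynomials $\mathrm{He}_j$ are orthogonal for the standard Gaussian law, with $\EE\,\mathrm{He}_j(Z)^2=j!$ and $\EE\,\mathrm{He}_j(s+Z)=s^j$. So $f(\bz)=\sum_jm_j\mathrm{He}_j(z_1)$ converges in Gaussian $L^2$ and has $\EE f(\be)^2\le C\gamma^2e^{\pi\gamma^2/4}$. By (\ref{eq:growth}) we may take means term by term, which gives $g(\bx')=m(x_1')\in[-1,1]$. Finally, choose $\gamma$ with $C\gamma^2e^{\pi\gamma^2/4}=V$. Then $\gamma\sim c$, so $m(u/c)\to\sin(\psi+u)$.
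\end{proof}

\section{Proof of Certification for an In-Range Average}\label{app:finite}

We keep the reduction to a line from Appendix~\ref{app:mean}. Put $W_s=g_n(\bx+s\bv)$, $\rho=\min(R,1)$ and $[y]_n=y\mathbf 1_{|y|\le n}$. The first lemma supplies a substitute for the missing moments.

\medskip\noindent\textbf{Lemma 2:} (Truncated Moments). \textit{For each $\alpha\in[0,1/2)$ there is $B\ge1$ such that the following holds. If the average of $n$ independent copies of $Y$ lies in $[-1,1]$ with probability at least $1-\alpha$, then}
\[
\EE\min(Y^2,n^2)\le Bn,\qquad |\EE[Y]_n|\le B.
\]

\begin{proof}
Let $X=Y/n$, $\chi(u)=\EE e^{iuX}$ and $u_0=\sqrt{1-2\alpha}$. For $|u|\le u_0$,
\[
\Re\big(\chi(u)^n\big)\ge(1-\alpha)\cos u-\alpha\ge u_0^2/2.
\]
On this interval the principal logarithm $\Lambda$ of $\chi^n$ is therefore continuous, with $\Re\Lambda\le0$ and $|\Lambda|\le K:=\log(2/u_0^2)+\pi/2$. The function $\chi e^{-\Lambda/n}$ is continuous, takes values in the $n$th roots of unity, and equals $1$ at $0$. So $\chi=e^{\Lambda/n}$, and $|1-\chi|\le K/n$ on the interval.

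Average the real part of $1-\chi$ over $[0,u_0]$ and use $1-\sin(v)/v\ge\min(v^2,1)/7$. This gives $\EE\min(X^2,1)\le7K/(u_0^2n)$. The imaginary part at $u_0$ gives $|\EE\sin(u_0X)|\le K/n$. Since
\[
\big|X\mathbf 1_{|X|\le1}-\sin(u_0X)/u_0\big|\le\min(X^2,1)/u_0,
\]
both claims hold with $B=8K/u_0^3$.
\end{proof}

Assume that $g_n$ is $(R,\alpha)$-in range at $\bx$. Define the entire functions $h(s)=\EE[Y_s]_n$ and $\Delta(s)=h(s)-h(0)$. Lemma 2 and (\ref{eq:growth}) give
\begin{equation}\label{eq:hbounds}
|h(s)|\le B,\qquad |h(s+z)|\le\sqrt{Bn}\,e^{|z|^2/2}\qquad(s\in\RR,\ |s|\le R,\ z\in\mathbb C).
\end{equation}

\noindent\textbf{Lemma 3:} (A Perturbation Acts as a Translation). \textit{For $|s|\le\rho$ there is a coupling of the noise, not depending on $f$, such that for all $0<\eta\le1$,}
\begin{equation}\label{eq:couple}
\PP\{|W_s-W_0-\Delta(s)|>\eta\}\le\frac{12B|s|}{\rho\eta^2}.
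\end{equation}

\begin{proof}
By convexity of the exponential, for real $z$,
\[
|e^{sz-s^2/2}-1|\le\frac{|s|}{\rho}(e^{\rho|z|}-1)+\frac{s^2}{2}\le\frac{|s|}{\rho}e^{\rho|z|}.
\]
Since $e^{\rho^2/2}\le2$, it follows that
\begin{equation}\label{eq:dens}
|\varphi(z-s)-\varphi(z)|\le\frac{2|s|}{\rho}\big(\varphi(z-\rho)+\varphi(z+\rho)\big).
\end{equation}
Let $(A,A')$ be a maximal coupling of $\mathcal N(0,1)$ and $\mathcal N(s,1)$, independent of $U$. Put $Y=F(A,U)$ and $Y'=F(A',U)$. On the event $A\ne A'$, the sub-densities of $A$ and $A'$ add up to the left side of (\ref{eq:dens}). Lemma 2, applied to $Y_\rho$ and $Y_{-\rho}$, therefore gives
\begin{equation}\label{eq:changed}
\EE\Big[\big(\min(Y^2,n^2)+\min(Y'^2,n^2)\big)\mathbf 1_{A\ne A'}\Big]\le\frac{4Bn|s|}{\rho}.
\end{equation}
Form $(W_0,W_s)$ by averaging $n$ independent copies of $(Y,Y')$. By (\ref{eq:changed}) and a union bound, the probability that some copy has $A\ne A'$ and $\max(|Y|,|Y'|)>n$ is at most $4B|s|/\rho$. Outside this event, $W_s-W_0$ equals the average of the $n$ copies of $[Y']_n-[Y]_n$. That average has mean $\Delta(s)$ and, by (\ref{eq:changed}), variance at most $8B|s|/\rho$. Chebyshev's inequality gives (\ref{eq:couple}).
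\end{proof}

\begin{proof}[Proof of Theorem 3]
Write $\omega=\omega_n$, $\kappa=\rho\omega$ and $\tau=\kappa^{-1/6}$. Constants $C$ depend only on $B$. We may assume that $\tau$ is smaller than any given positive constant depending on $\alpha$ and $B$. Otherwise a large $C_\alpha$ makes $\xi\ge1$, and both claims are trivial. Set
\[
\eta=\tau^2,\qquad T=1/\tau\ge2\pi,\qquad S=2T/\omega=2\rho\tau^5\le\rho,\qquad \epsilon=24B\tau<\tfrac12-\alpha.
\]
For $|s|\le S$, the right side of (\ref{eq:couple}) is at most $\epsilon$. Put $s_0=\|\bd\|_2\le\pi/\omega\le S$ and $\Delta=\Delta(s_0)$.

\emph{Step 1: the range constrains the translation.} Define
\[
w_+=1+\eta-\max_{|s|\le S}\Delta(s),\qquad w_-=-1-\eta-\min_{|s|\le S}\Delta(s).
\]
At a maximizing $s$, the events $W_0>w_+$ and $|W_s-W_0-\Delta(s)|\le\eta$ together force $W_s>1$. The same argument applies at a minimizing $s$. Hence
\begin{equation}\label{eq:tails}
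\PP\{W_0>w_+\}\le\alpha+\epsilon,\qquad \PP\{W_0<w_-\}\le\alpha+\epsilon.
\end{equation}
As $\alpha+\epsilon<1/2$, we have $w_-\le w_+$. Every $w\in[w_-,w_+]$ satisfies $|w+\Delta(s)|\le1+\eta$ for $|s|\le S$. In particular $|w|\le1+\eta$.

\emph{Step 2: the speed of the translation.} Let $J(z)=R\sin(z/R)$, or $J(z)=z$ if $R=\infty$. For $w\in[w_-,w_+]$ put
\[
G(z)=\frac{w+\Delta(J(z))}{1+\eta}.
\]
For real $z$ we have $|J(z)|\le\min(|z|,R)$. So $|G|\le1$ on $[-S,S]$, and $|G|\le1+2B$ on $\RR$. For finite $R$ and real $p,q$,
\[
\big|J(p+iq)-Re^{-|q|/R}\sin(p/R)\big|=R\sinh(|q|/R).
\]
Thus $J(p+iq)$ is within $R\sinh(|q|/R)$ of a real point of modulus at most $R$. This is also true for $R=\infty$. Let $y$ attain the minimum in (\ref{eq:omega}). On $|\Im z|\le y$, (\ref{eq:hbounds}) gives
\[
|G(z)|\le1+B+\sqrt{Bn}\,e^{R^2\sinh^2(y/R)/2}\le(1+2B)e^{\omega y}.
\]
Evaluating the quotient in (\ref{eq:omega}) at $\rho$ shows that $\kappa\le\frac12(\log n+\sinh^21)$. Hence $\omega y\ge\frac12\log n\ge\kappa-1$.

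Apply Lemma 1 to $G(z_1+\cdot)$ for real $|z_1|\le2\pi/\omega$, which is allowed because $|z_1|+T/\omega\le S$. It shows that $\arcsin G$ is $\omega(1+C\tau)$-Lipschitz on $[-2\pi/\omega,2\pi/\omega]$. Let $z_0=R\arcsin(s_0/R)$, or $z_0=s_0$ if $R=\infty$, so that $J(z_0)=s_0$. Since $s_0/R\le\pi/\kappa$, we have $z_0\le(1+\tau)s_0\le2\pi/\omega$. Therefore
\begin{equation}\label{eq:key}
\Big|\arcsin\frac{w+\Delta}{1+\eta}-\arcsin\frac{w}{1+\eta}\Big|\le\theta+C\tau\qquad\text{for all }w\in[w_-,w_+].
\end{equation}
The sine is $1$-Lipschitz, so $|\Delta|\le\theta+C\tau$. Together with (\ref{eq:couple}), this proves (a).

\emph{Step 3: the accepted interval.} Replacing $f$ by $-f$ and reflecting the interval if necessary, assume that $\Delta\ge0$. If $b<w_-$, then $\PP\{W_0\in[a,b]\}\le\alpha+\epsilon$ by (\ref{eq:tails}), and (b) is trivial. Otherwise let $w=\min(b,w_+)\in[w_-,w_+]$. The arcsine is increasing and $\frac12$-H\"older, so
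\[
\arcsin\frac{w}{1+\eta}\le\arcsin b+C\sqrt\eta=\arcsin b+C\tau.
\]
Now (\ref{eq:key}) gives $w+\Delta\le b_\theta+C\tau$. By (\ref{eq:couple}) and (\ref{eq:tails}), with probability at least $\PP\{W_0\in[a,b]\}-\alpha-2\epsilon$ we have both $a\le W_0\le w$ and $|W_{s_0}-W_0-\Delta|\le\eta$. On this event,
\[
a_\theta-\eta\le W_{s_0}\le b_\theta+C\tau+\eta.
\]
This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition 1]
By Auerbach's lemma, $\RR^t$ has a basis of unit vectors whose coordinate functionals have dual norm $1$. Each coordinate of $g_n$ is then in range. Define the vectors $h(s)$ and $\Delta(s)$ coordinatewise. Lemma 3 uses the same coupling for all coordinates. Applying it with tolerance $\eta/t$ gives (\ref{eq:couple}) for the norm, with $t^3B$ in place of $B$.

Choose a functional $\ell$ of dual norm $1$ with $\ell(\Delta(s_0))=\|\Delta(s_0)\|$. Its coefficients in the basis have modulus at most $1$. So $\ell\circ g_n$ is in range, and $\ell\circ g_n$ and $\ell\circ h$ satisfy (\ref{eq:hbounds}) and (\ref{eq:couple}) with $t^3B$ in place of $B$. Steps 1 and 2 used nothing else about $h$. They give $\|\Delta(s_0)\|\le\theta+C\tau$, where $C$ depends only on $\alpha$ and $t$.
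\end{proof}

\section{Proof of Optimality of the Discounted Certificate}\label{app:opt}

\begin{proof}[Proof of (\ref{eq:asymp})]
Let $L=\log n$. For $R=\infty$, the minimum in (\ref{eq:omega}) is attained at $y=\sqrt L$. For finite $R$,
\[
R\omega_n=\min_{u>0}\frac{L+R^2\sinh^2u}{2u}.
\]
The choice $2u=\log L-\log\log L$ gives $(1+o(1))L/\log L$. For the lower bound, fix $\epsilon>0$. If $2u\le(1+\epsilon)\log L$, the quotient is at least $L/((1+\epsilon)\log L)$. For larger $u$, the increasing function $R^2\sinh^2(u)/(2u)$ already exceeds $L$ when $L$ is large.
\end{proof}

\begin{proof}[Proof of Theorem 4]
By (\ref{eq:asymp}) it suffices to show that $\omega_nr_n\to D$.

\emph{Lower bound.} Fix $0<D'<D$, and note that $D<\pi$. Since $\kappa_n\to\infty$, for large $n$ we have $[a_{D'}-\xi,b_{D'}+\xi]\subseteq[a',b']$ and $p_A-\alpha-\xi\ge P$. Theorem 3(b) gives $r_n\ge D'/\omega_n$.

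\emph{Upper bound.} Take $\bx=\mathbf 0$. By reflection, assume that $D=\arcsin b'-\arcsin b$. Fix $D'>D$. By continuity there are $0<\lambda<1$, $|\psi|<\pi/2$ and $0<u_*<D'$ with
\[
\lambda\sin\psi\in(a,b),\qquad \lambda\sin(\psi+u_*)>b'.
\]
We construct functions $F_n:\RR\to\RR$, with means $m_n(s)=\EE F_n(s+Z)$, and numbers $\nu_n\sim\omega_n$ such that
\begin{equation}\label{eq:need}
\sup_{|s|\le R}|m_n(s)|\le1,\qquad \sup_{|s|\le R}\EE F_n(s+Z)^2\le\frac n{\log n},\qquad m_n(u/\nu_n)\to\sin(\psi+u)
\end{equation}
for every $u$. Given these, use the base regressor $\lambda F_n(z_1)$. Its average has variance at most $1/\log n$ throughout the ball of radius $R$. By Chebyshev's inequality, for large $n$ it is $(R,\alpha)$-in range at $\mathbf 0$ and satisfies $\PP\{g_n(\mathbf 0)\in[a,b]\}\ge p_A$. At the input $(u_*/\nu_n,0,\ldots,0)$, it lies in $[a',b']$ with probability tending to $0$. Hence $\limsup\omega_nr_n\le D'$.

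If $R=\infty$, take $\nu_n^2=\log n-\log\log n$ and $F_n(z)=e^{\nu_n^2/2}\sin(\psi+\nu_nz)$. Then $m_n(s)=\sin(\psi+\nu_ns)$, and (\ref{eq:need}) holds.

If $R<\infty$, let $k\ge3$ be odd. The function $Q_k(v)=\sin(k\arcsin v)$ is, up to sign, the Chebyshev polynomial of degree $k$. It satisfies $|Q_k(v)|\le(1+2|v|)^k$ on $\mathbb C$. Put
\[
m_n(s)=Q_k\Big(\Big(1-\frac2k\Big)\frac sR+\frac\psi k\Big).
\]
For real $|s|\le R$ the argument lies in $[-1,1]$. So $|m_n(s)|\le1$ and $|m_n(s+z)|\le(3+2|z|/R)^k$ for $z\in\mathbb C$. Following \cite{stefanski}, define the real polynomial $F_n(z)=\EE m_n(z+iZ')$, where $Z'$ is an independent standard Gaussian variable. The mean value property gives $\EE F_n(s+Z)=m_n(s)$. By Jensen's inequality and $\EE|Z+iZ'|^{2k}=2^kk!$,
\[
\EE F_n(s+Z)^2\le\EE\big(3+2|Z+iZ'|/R\big)^{2k}\le(C_Rk)^k\qquad(|s|\le R),
\]
where $C_R\ge1$ depends only on $R$. Let $k$ be the largest odd integer with $(C_Rk)^k\le n/\log n$. Then $k\sim\log n/\log\log n$. So $\nu_n=k/R$ satisfies $\nu_n\sim\omega_n$ and $m_n(u/\nu_n)\to\sin(\psi+u)$. This proves (\ref{eq:need}).
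\end{proof}

\begin{proof}[Proof of Proposition 2]
In both cases (\ref{eq:generic}) is a lower bound. For the upper bounds, take $\bx=\mathbf 0$ and $\bd=(u/\sqrt n,0,\ldots,0)$.

Without the range, let $f(\bz)=(a+b)/2+\lambda\sqrt n\,z_1$. Then $g_n(\bd)$ has law $\mathcal N((a+b)/2+\lambda u,\lambda^2)$. For a small constant $\lambda>0$, the hypothesis at $u=0$ holds. For a large constant $u$, the probability of $[a',b']$ is below $P$.

Without the discount, fix $v$ with $\Phi(v)>p_A$ and $0<\lambda<\frac12\min(1-b,b-a)$. Let $f(\bz)=b+\lambda(\operatorname{sign}(z_1)-v/\sqrt n)$. For large $n$, $f$ takes values in $[a,1]$, so $g_n$ is in range. By the central limit theorem for bounded triangular arrays,
\[
\PP\{g_n(\bd)\in[a,b]\}\to\Phi\big(v-u\sqrt{2/\pi}\big).
\]
The limit exceeds $p_A$ at $u=0$ and is below $P$ for a large constant $u$.
\end{proof}

\end{document}
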